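\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\csch}{csch}
\DeclareMathOperator{\diag}{diag}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\FB}{F_{\mathrm B}}
\newcommand{\FG}{F_{\mathrm G}}
\newcommand{\Cs}{C_{\mathrm{sum}}}

\begin{document}

\title{On the Transfer of Information and Energy with Entangled Encoders: Exact Trade-offs for Input-Revealing Multiple Access Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two transmitters deliver more energy when their signals combine coherently, but coherence limits the rates of their independent messages. This paper determines how much of this conflict is removed by pre-shared entanglement of arbitrary finite dimension, for discrete multiple access channels whose output determines both inputs. A single-letter capacity-energy region is derived for this class. For antipodal inputs, and an energy that depends only on whether the inputs agree, the optimization over all states and measurements is then carried out. The resulting trade-off between sum-rate and energy has a closed form in complete elliptic integrals. For instance, encoders that send half a bit each can reach an input correlation of $2/\pi$ and no more, against $0.608$ without entanglement. For a symmetric Gaussian channel with two receive antennas, closed-form bounds are given that meet as the power grows. In that limit entanglement is worth a power factor of at most $\pi/e$, and this constant is sharp. The converses rest on two maximum-entropy inequalities with quantum side information.
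\end{abstract}

\section{Introduction}

A receiver that is powered by the signals it decodes needs those signals to be both informative and strong. For a single transmitter, the resulting trade-off was formulated in \cite{varshney,grover}. With two transmitters, the received energy also depends on the correlation between the two signals, which neither transmitter controls alone.

Fouladgar and Simeone \cite{FS} found the capacity-energy region of the multiple access channel (MAC), and argued that energy requirements create a need for coordination between the encoders. Their coordination is an agreed schedule, in which coherent signals that carry no information alternate with independent signals that do. The Gaussian case was studied further in \cite{amor}. This raises the question of how coherent two independently modulated signals can be made \emph{by any physical means that involves no communication between the encoders}. Common randomness gives nothing beyond \cite{FS}. What remains in quantum theory is entanglement.

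Entanglement is known to increase the capacity of some MACs built from nonlocal games \cite{leditzky}, and of some MACs with causal state information \cite{yao1}. For a general MAC, reference \cite{pereg} gives inner and outer bounds and a regularized formula. Evaluating such expressions is difficult, since they range over quantum systems with no bound on the dimension. The capacity region is known when all terminals share non-signaling correlations \cite{fawzi,yao2}, but this resource is stronger than entanglement. We are not aware of an earlier exact information-energy trade-off with entangled encoders.

Our contributions are the following.
\begin{itemize}
\item \textbf{Input-revealing channels:} In Sec.~\ref{sec:dm}, we give single-letter inner and outer bounds for every discrete MAC with entangled encoders and a received energy constraint. They coincide when the output determines both inputs.
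\item \textbf{Antipodal inputs:} In Sec.~\ref{sec:bin}, we consider input-revealing channels with inputs $\pm1$ and an energy that depends on their product. We eliminate all quantum variables from the region and find the maximum sum-rate in closed form at every energy level.
\item \textbf{Gaussian channel with two receive antennas:} In Sec.~\ref{sec:g}, we add a second, orthogonal antenna to the Gaussian example of \cite{FS}. We determine the maximum sum-rate up to a term that vanishes as the power grows.
\end{itemize}

The coding scheme is Winter's measurement compression \cite{winter}, applied at both encoders as in \cite{atif}, with the message in the role of the random seed. The main new ingredients are the maximum-entropy inequalities of Lemma~\ref{lem:ent} and the exact optimization in Lemma~\ref{lem:opt}. The former combine an entropy-flow argument with quantum conditioning (cf.\ \cite{depalma}) and the resolvent representations of \cite{lesniewski}. Unlike the Gaussian extremality theorem of \cite{garcia}, they assume no oscillator structure for the side information. The optimizers in Lemma~\ref{lem:opt} were suggested by the entanglement spectra of the Ising and harmonic chains \cite{peschel1,peschel2}, although no result on these chains is used.

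\section{Multiple Access Channel With Entangled Encoders}\label{sec:dm}

Consider a discrete memoryless MAC (DM-MAC) $p(y|x_1,x_2)$ with finite alphabets, cost functions $c_k:\mathcal X_k\to\mathbb R_+$, budgets $P_k>\min c_k$, and an energy function $b:\mathcal Y\to\mathbb R_+$. We call it \emph{input-revealing} if $(X_1,X_2)$ is a function of $Y$. Logarithms are natural, $h(\cdot)$ is the binary entropy function, and $\bar k=3-k$. Standard facts on classical and von Neumann entropy can be found in \cite{elgamal,wilde}.

A code of length $n$ and rates $(R_1,R_2)$ consists of:
\begin{itemize}
\item a state on quantum systems $A_1,A_2,A_0$, held by the two encoders and the decoder, whose dimensions are finite but may grow arbitrarily with $n$;
\item for each $k$ and each $m_k\in[1:\lceil e^{nR_k}\rceil]$, a measurement (POVM) on $A_k$ with finitely many outcomes. The outcome is the transmitted sequence $x_k^n$, and must satisfy $\frac1n\sum_i c_k(x_{ki})\le P_k$;
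\item for each $y^n$, a measurement on $A_0$ whose outcome is the estimate of the two messages.
\end{itemize}
The messages $M_1,M_2$ are uniform, and independent of each other and of the state. As in \cite{FS}, a nonnegative triple $(R_1,R_2,B)$ is \emph{achievable} if there is a sequence of codes with vanishing error probability and
\begin{equation}\label{eq:en}
\Pr\Big[\frac1n\sum_{i=1}^n b(Y_i)<B-\epsilon\Big]\to0\qquad\text{for every }\epsilon>0 .
\end{equation}
The \emph{capacity-energy region} $\mathcal C_e^*$ is the closure of the set of achievable triples. The largest value of $R_1+R_2$ in $\mathcal C^*_e$ at energy $B$ is denoted by $\Cs(B)$.

\subsection{Capacity-Energy Region}

A \emph{strategy} is a finite-dimensional pure state $\psi$ on $A_1A_2$, together with one POVM $\{\Lambda_k(x)\}_{x\in\mathcal X_k}$ on each $A_k$. Measuring both systems defines the law of $(X_1,X_2)$, and hence of $Y$. Measuring only $A_k$ defines a classical-quantum state on $X_kA_{\bar k}$. A strategy is \emph{admissible} if $\Ex[c_k(X_k)]\le P_k$ for $k=1,2$.

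\begin{thm}\label{thm:dm}
For every DM-MAC, $\mathcal C_e^*$ is contained in the closure of the set of nonnegative triples such that
\begin{equation}\label{eq:region}
R_1\le H(X_1|A_2),\qquad R_2\le H(X_2|A_1),\qquad B\le\Ex[b(Y)]
\end{equation}
for some admissible strategy. For every admissible strategy, $\mathcal C_e^*$ contains the triple
\begin{equation}\label{eq:inner}
R_k=\big[I(X_k;Y)-I(X_k;A_{\bar k})\big]^+\quad(k=1,2),\qquad B=\Ex[b(Y)].
\end{equation}
If the channel is input-revealing, the outer bound therefore equals $\mathcal C_e^*$.
\end{thm}

No time-sharing variable is needed. Given strategies indexed by $q$, use the state $\sum_q\sqrt{p(q)}\,|q,q\rangle\otimes\psi_q$ and let each copy of $q$ control the local POVM. The conditional states are block diagonal in $q$, so every quantity in (\ref{eq:region}) is averaged over $q$.

\begin{IEEEproof}
Achievability of (\ref{eq:inner}) is proved in Appendix~A. For an input-revealing channel $I(X_k;Y)=H(X_k)$, so that (\ref{eq:inner}) meets (\ref{eq:region}).

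For the converse, purify the state of a code. Let $A_1'$ consist of $A_1$, $A_0$ and the purifying system. The estimate of $M_1$ is obtained from $(X_1^n,A_2,A_0)$ by an operation that does not depend on $M_1$, and $M_1$ is independent of $A_2A_0$. Fano's inequality, data processing and strong subadditivity give
\[
nR_1-o(n)\le I(M_1;X_1^n|A_2A_0)\le H(X_1^n|A_2A_0)\le\sum_i H(X_{1i}|A_2).
\]
Likewise, $nR_2-o(n)\le I(M_2;X_2^n|A_1')\le\sum_iH(X_{2i}|A_1')$.

The letter $X_{ki}$ is the outcome of the POVM obtained by averaging the encoder's POVM over $m_k$ and keeping coordinate $i$. Since the messages are independent, the product of these two POVMs gives the joint law of $(X_{1i},X_{2i})$. Thus each $i$ defines a strategy on $A_1'A_2$. Uniform time-sharing over $i$ yields an admissible strategy. By (\ref{eq:en}) and $b\ge0$, it has $\Ex[b(Y)]\ge B-o(1)$.
\end{IEEEproof}

\section{Antipodal Inputs}\label{sec:bin}

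In this section the channel is input-revealing, $\mathcal X_1=\mathcal X_2=\{-1,1\}$, there is no cost constraint, and
\begin{equation}\label{eq:b}
\Ex[b(Y)|x_1,x_2]=b_0+b_1x_1x_2,\qquad b_1>0.
\end{equation}
An instance is $Y=h_1X_1+h_2X_2$ with $h_1>h_2>0$ and any even function $b$, quadratic or not, such that $b(h_1+h_2)>b(h_1-h_2)$. The energy $B=b_0+b_1\rho$ then requires an input correlation $\rho$.

A \emph{spectrum} $v$ is a finite or countable list of pairs $(\theta_j,v_j)$ with $\theta_j\in\mathbb R$, $v_j\ge0$ and mass $\sum_jv_j\le1$. For $0\le s<1$, define
\begin{equation}\label{eq:gr}
g_v(s)=\sum_j\frac{v_j\sech^2\theta_j}{1-s^2\tanh^2\theta_j}\in[0,1],\qquad r(v)=\sum_jv_j\sech\theta_j ,
\end{equation}
\begin{equation}\label{eq:F}
\FB(v)=\ln2+\frac12\int_0^1\ln\big(1-s^2g_v(s)\big)\frac{ds}{s^2},\qquad
\FG(v)=\frac12\int_0^1\ln\big(1-g_v(s)\big)\,ds .
\end{equation}
For the one-point spectrum $(\theta_1,v_1)=(0,x)$ we have $g_v\equiv x$, $r(v)=x$, and
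\begin{equation}\label{eq:class}
\FB(v)=\ln2-\sum_{m\ge1}\frac{x^m}{2m(2m-1)}=h\Big(\frac{1+\sqrt x}{2}\Big).
\end{equation}
This function is concave and decreasing in $x$. It follows from \cite[Theorem 1]{FS} that the maximum sum-rate without entanglement is $2h((1+\sqrt\rho)/2)$, attained by independent inputs with mean $\sqrt\rho$.

For a modulus $\kappa\in(0,1)$, let $\K$ and $\E$ be the complete elliptic integrals of the first and second kind. Let $\kappa'=\sqrt{1-\kappa^2}$, $\K'=\K(\kappa')$, and
\[
\eta=\frac14\ln\kappa+\frac{\kappa'^2\K\K'}{2\pi}.
\]
Define a function $S$ parametrically by
\begin{equation}\label{eq:S}
S(\rho)=\begin{cases}
\frac12\ln2+\eta,& \rho=\dfrac{2(\E-\kappa'^2\K)}{\pi\kappa}\in(0,2/\pi),\\[2ex]
\frac12\ln2-\eta,& \rho=\dfrac{2\E}{\pi}\in(2/\pi,1),
\end{cases}
\end{equation}
with the limiting values $S(0)=\ln2$, $S(2/\pi)=\frac12\ln2$ and $S(1)=0$. For use in Sec.~\ref{sec:g}, define also
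\begin{equation}\label{eq:V}
V(\rho)=\frac{\pi}{\sqrt\kappa\,\K}\exp\Big(-\frac{\K'(2\E-\kappa'^2\K)}{\pi}\Big),\qquad \rho=\frac{\K-\E}{\kappa\K}\in(0,1).
\end{equation}
Appendix~C shows that the three maps $\kappa\mapsto\rho$ are monotone and onto the stated intervals.

\subsection{Capacity-Energy Region}

\begin{thm}\label{thm:bin}
Consider an input-revealing DM-MAC with inputs $\pm1$, no cost constraint, and energy (\ref{eq:b}).

(a) $\mathcal C_e^*$ is the closure of the set of nonnegative triples such that
\begin{equation}\label{eq:binregion}
R_1\le\FB(v_1),\qquad R_2\le\FB(v_2),\qquad B\le b_0+b_1\sum_j\sqrt{v_{1j}v_{2j}}\,\sech\theta_j
\end{equation}
for some finite spectra $v_1,v_2$ of mass one on common points $\theta_j$.

(b) For $0\le\rho\le1$,
\begin{equation}\label{eq:main}
\Cs(b_0+b_1\rho)=2S(\rho),
\end{equation}
and the maximum is attained with $R_1=R_2$. For $0<\rho<1$, it strictly exceeds the maximum sum-rate without entanglement.
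\end{thm}

The proof uses three lemmas. Let $X$ be real and finitely valued, and let $A$ be a finite-dimensional system, with joint state $\sum_x|x\rangle\langle x|\otimes\omega_x$. Restrict $A$ to the support of $\sigma=\sum_x\omega_x$, and choose a basis in which $\sigma=\diag(p_i)$. Put $\Gamma=\sum_xx\,\omega_x$ and
\begin{equation}\label{eq:g}
g(s)=\sum_{i,j}\frac{2|\Gamma_{ij}|^2}{(1+s)p_i+(1-s)p_j},\qquad -1<s<1 .
\end{equation}
The function $g$ is even. The quantity $\Ex[X^2]-g(0)$ is the least mean-square error in estimating $X$ by measuring $A$ \cite{personick}. If $A$ is classical then $g$ is constant, and the next lemma reduces to the usual bounds on conditional entropy by mean-square error.

\begin{lem}\label{lem:ent}
(a) If $X\in\{-1,1\}$, then
\[
H(X|A)\le\ln2+\frac12\int_0^1\ln\big(1-s^2g(s)\big)\frac{ds}{s^2}.
\]
Equality holds if $\tr\Gamma=0$ and, for each $s$, the square of the matrix $W$ with entries $W_{ij}=2\Gamma_{ij}/((1+s)p_i+(1-s)p_j)$ is a multiple of the identity.

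(b) If $\Ex[X^2]\le P$ and $Z\sim\mathcal N(0,N)$ is independent of $(X,A)$, then
\[
I(X;X+Z|A)\le\frac12\int_0^1\ln\frac{P+N-g(s)}{N}\,ds .
\]
\end{lem}

The proof is in Appendix~B. The second lemma ties the two functions $g$ of a strategy to the correlation of its outputs.

\begin{lem}\label{lem:spec}
Consider a strategy with real outputs and $\Ex[X_k^2]\le1$. There are finite spectra $v_1,v_2$ on common points such that the function (\ref{eq:g}) of $(X_k,A_{\bar k})$ is $g_{v_k}$, and
\begin{equation}\label{eq:corr}
\Ex[X_1X_2]\le\sum_j\sqrt{v_{1j}v_{2j}}\,\sech\theta_j\le\frac{r(v_1)+r(v_2)}2 .
\end{equation}
\end{lem}

\begin{IEEEproof}
Write $\psi=\sum_i\sqrt{p_i}\,|i,i\rangle$ with $p_i>0$, and compress the POVMs to the span of the Schmidt vectors. Let $O_k=\sum_xx\Lambda_k(x)$. Index the spectra by ordered pairs $(i,j)$, with
\[
\theta_{ij}=\tfrac12\ln(p_i/p_j),\qquad v_{k,ij}=\tfrac12(p_i+p_j)|(O_k)_{ij}|^2 .
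\]
We have $\sum_xx^2\Lambda_k(x)-O_k^2=\sum_x(x-O_k)\Lambda_k(x)(x-O_k)\ge0$. Hence the mass $\tr(\sigma O_k^2)$ of $v_k$ is at most one.

Measuring $A_k$ gives $\omega_x=\sqrt\sigma\,\Lambda_k(x)^{T}\sqrt\sigma$, so that $|\Gamma_{ij}|^2=p_ip_j|(O_k)_{ij}|^2$. Also $\sech\theta_{ij}=2\sqrt{p_ip_j}/(p_i+p_j)$ and $\tanh\theta_{ij}=(p_i-p_j)/(p_i+p_j)$. The $(i,j)$ term of (\ref{eq:g}) is therefore $v_{k,ij}\sech^2\theta_{ij}/(1+s\tanh\theta_{ij})$. Averaging it with the $(j,i)$ term gives (\ref{eq:gr}). Finally,
\[
\Ex[X_1X_2]=\sum_{i,j}\sqrt{p_ip_j}\,(O_1)_{ij}(O_2)_{ij}.
\]
The triangle inequality and the inequality of arithmetic and geometric means give (\ref{eq:corr}).
\end{IEEEproof}

The third lemma, proved in Appendix~C, solves the remaining optimization.

\begin{lem}\label{lem:opt}
Let $0<\rho<1$. Let $(F,F^*)$ be either $(\FB,S(\rho))$ with $\rho\ne2/\pi$, or $(\FG,\frac12\ln V(\rho))$. There is a $\beta>0$ such that every spectrum satisfies
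\begin{equation}\label{eq:support}
F(v)\le F^*-\beta\,(r(v)-\rho),
\end{equation}
with strict inequality if $v$ is finite. Moreover, there are finite spectra of mass one along which $(r(v),F(v))\to(\rho,F^*)$. For $F=\FG$, they can be taken with all $\theta_j\neq0$.
\end{lem}

\begin{IEEEproof}[Proof of Theorem \ref{thm:bin}]
\emph{Converse of (a).} Theorem~\ref{thm:dm} and Lemmas~\ref{lem:ent}(a) and \ref{lem:spec} give (\ref{eq:binregion}) with masses at most one. Put the missing masses at a new point $\theta$. This does not decrease the bound on $B$, and its contribution to $g_{v_k}$ vanishes pointwise as $\theta\to\infty$. The integrand of $\FB$ is dominated by $|\ln(1-s^2)|/s^2$, so the change in $\FB(v_k)$ vanishes too.

\emph{Achievability of (a).} We use anticommuting observables, as in Tsirelson's construction \cite{tsirelson}. Given points $\theta_1,\dots,\theta_J$, let each encoder hold $J$ qubits. With Pauli matrices $\mathsf X,\mathsf Z$, set
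\[
\sigma=\bigotimes_{j=1}^J\frac{\diag(e^{\theta_j},e^{-\theta_j})}{2\cosh\theta_j},\qquad
\gamma_j=\mathsf Z^{\otimes(j-1)}\otimes\mathsf X\otimes I^{\otimes(J-j)},\qquad
O_k=\sum_j\sqrt{v_{kj}}\,\gamma_j .
\]
The $\gamma_j$ are real symmetric anticommuting involutions, so $O_k^2=I$. Let $\psi=\sum_i\sqrt{\sigma_{ii}}\,|i,i\rangle$, and let encoder $k$ measure $O_k$.

The matrix $\gamma_j$ connects basis strings that differ only in bit $j$, and the weights of such strings have ratio $e^{\pm2\theta_j}$. The computation in Lemma~\ref{lem:spec} then gives $g=g_{v_k}$. It also gives equality in the first inequality of (\ref{eq:corr}), since the entries of $O_1$ and $O_2$ have the same signs.

Next, $\Gamma=\sqrt\sigma O_k\sqrt\sigma$ has zero trace. The matrix $W$ of Lemma~\ref{lem:ent}(a) has the form $\sum_j\mathsf Z^{\otimes(j-1)}\otimes w_j\otimes I^{\otimes(J-j)}$, where each $w_j$ is a $2\times2$ matrix with zero diagonal. These terms anticommute and each has a scalar square, so $W^2$ is scalar. Hence $H(X_k|A_{\bar k})=\FB(v_k)$, and Theorem~\ref{thm:dm} applies.

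\emph{Part (b).} Let $\rho\notin\{0,2/\pi,1\}$. By (\ref{eq:binregion}), (\ref{eq:corr}) and (\ref{eq:support}), every triple in $\mathcal C_e^*$ satisfies
\[
R_1+R_2\le2S(\rho)-2\beta\Big(\frac{B-b_0}{b_1}-\rho\Big).
\]
Taking $v_1=v_2$ along the sequence of Lemma~\ref{lem:opt} shows that $(S(\rho),S(\rho),b_0+b_1\rho)\in\mathcal C_e^*$. The three remaining values of $\rho$ follow because $\mathcal C^*_e$ is closed, $S$ is continuous, and $\Cs$ is nonincreasing and at most $2\ln2$.

The strict gain follows from the strict form of (\ref{eq:support}), applied to the spectrum in (\ref{eq:class}) with $x=\rho$. At $\rho=2/\pi$, the two sum-rates are $1$ bit and $0.945$ bit.
\end{IEEEproof}

For $\rho\notin\{0,2/\pi,1\}$, the strict form of (\ref{eq:support}) also shows that no single strategy attains (\ref{eq:main}). Strategies of bounded dimension form a compact set. Hence \emph{no dimension bound is possible in Theorem~\ref{thm:dm}}, even for binary inputs, in contrast to the bounded time-sharing alphabet of \cite{FS}.

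\subsection{Example}

Let $Y=(3X_1+X_2)/2\in\{-2,-1,1,2\}$ and $b(y)=y^2$, so that $B=(5+3\rho)/2$. Table~\ref{tab} compares (\ref{eq:main}) with the sum-rate of \cite{FS}. It also lists the cut-set bound $H(X_1|X_2)+H(X_2|X_1)\le2h((1+\rho)/2)$, which allows any joint input law. The cut-set bound is far from tight.

\begin{table}[h]
\centering
\caption{Maximum sum-rate in bits. The rows correspond to $\kappa^2=0.04,\ 0.5,\ 1,\ 0.5$.}\label{tab}
\begin{tabular}{ccccc}
\hline
$\rho$ & $B$ & no entanglement & entanglement & cut-set bound\\
\hline
0.101 & 2.651 & 1.852 & 1.949 & 1.985\\
0.381 & 3.072 & 1.408 & 1.539 & 1.785\\
$2/\pi$ & 3.455 & 0.945 & 1 & 1.368\\
0.860 & 3.790 & 0.451 & 0.461 & 0.732\\
\hline
\end{tabular}
\end{table}

At a sum-rate of $1.949$ bits, the correlation is $0.101$ with entanglement and $0.035$ without. As $\rho\to0$, Appendix~C gives $S'(\rho)=-\kappa\K'/2\sim-\rho\ln(1/\rho)$. The loss in sum-rate is thus asymptotic to $\rho^2\ln(1/\rho)$ nats with entanglement, and to $\rho$ nats without. \emph{Near full rate, entanglement multiplies the coherent energy $B-b_0$ available at a given rate by an unbounded factor.}

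The optimal spectra have equally spaced points. The numbers $2|\theta_j|$ are the single-particle entanglement levels of a half-infinite transverse-field Ising chain \cite{peschel1}. The two branches of (\ref{eq:S}) correspond to its disordered and ordered phases, and $\rho=2/\pi$ to its critical point.

\section{Gaussian Channel With Two Receive Antennas}\label{sec:g}

We now take the Gaussian example of \cite{FS} and give the decoder a second antenna:
\begin{equation}\label{eq:gmac}
Y=X_1+X_2+Z,\qquad Y'=X_1-X_2+Z' ,
\end{equation}
where $Z,Z'$ are independent $\mathcal N(0,1)$. Both encoders have cost $c_k(x)=x^2$ and budget $P$. Energy is collected at the first antenna, with $b(y)=y^2$. We write
\[
B=2P(1+\rho)+1,\qquad0<\rho<1,
\]
which spans the range from incoherent to fully coherent combining.

The decoder equivalently observes $Y_k=X_k+Z_k$ for $k=1,2$, with independent noises of variance $1/2$. Without entanglement, the maximum sum-rate is $\ln(1+2P(1-\rho))$. Indeed, given the time-sharing variable of \cite{FS}, the two input variances sum to at most $2P(1-\rho)$ on average. Gaussian inputs with mean $\sqrt{\rho P}$ attain the resulting bound.

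\subsection{Capacity-Energy Function}

\begin{thm}\label{thm:g}
For the channel (\ref{eq:gmac}) with $P>0$ and $0<\rho<1$,
\begin{equation}\label{eq:gb}
\ln(1+2P)+\ln V(\rho)\;\le\;\Cs(B)\;\le\;\ln(1+2P)+\ln V\Big(\frac{2P\rho}{1+2P}\Big).
\end{equation}
In particular, $\Cs(B)=\ln(2PV(\rho))+O(1/P)$ as $P\to\infty$ with $\rho$ fixed. Moreover,
\begin{equation}\label{eq:pie}
1<\frac{V(\rho)}{1-\rho}\le\frac\pi e,\qquad\lim_{\rho\to1}\frac{V(\rho)}{1-\rho}=\frac\pi e .
\end{equation}
\end{thm}

\begin{IEEEproof}
The lower bound is proved in Appendix~D. For the upper bound, note that the estimate of $M_1$ is obtained from $(Y_1^n,A_2,A_0)$. Since the noise is memoryless and independent of everything else,
\[
nR_1-o(n)\le I(M_1;Y_1^n|A_2A_0)\le I(X_1^n;Y_1^n|A_2)\le\sum_iI(X_{1i};Y_{1i}|A_2).
\]
The same holds for $R_2$, with conditioning on the system $A_1'$ of Theorem~\ref{thm:dm}. Time-sharing over $i$ gives a strategy with $\Ex[X_k^2]\le P$ and $\Ex[Y^2]\ge B-o(1)$. Hence $\Ex[X_1X_2]\ge\rho P-o(1)$.

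Apply Lemma~\ref{lem:spec} to the outputs $X_k/\sqrt{P+1/2}$, and Lemma~\ref{lem:ent}(b) with $N=1/2$. We obtain
\[
R_k\le\tfrac12\ln(1+2P)+\FG(v_k)+o(1),\qquad \frac{r(v_1)+r(v_2)}2\ge\frac{2P\rho}{1+2P}-o(1).
\]
Lemma~\ref{lem:opt}, applied at the correlation $2P\rho/(1+2P)$, gives the upper bound. The $O(1/P)$ estimate holds because $V$ is smooth and positive on $(0,1)$.

The first inequality in (\ref{eq:pie}) is the strict form of (\ref{eq:support}) for the one-point spectrum $(0,\rho)$. For the second, identity (\ref{eq:ker}) below and $\int_{\mathbb R}\sech=\pi$ give, for any spectrum,
\[
\int_0^1\frac{1-g_v(s)}{\sqrt{1-s^2}}\,ds=\frac\pi2\,(1-r(v)).
\]
Since $\int_0^1\ln\sqrt{1-s^2}\,ds=\ln(2/e)$, Jensen's inequality yields $2\FG(v)\le\ln(\pi(1-r(v))/e)$. Now use the sequence of Lemma~\ref{lem:opt}. Finally, as $\kappa\to1$ we have $\E\to1$, $\K'\to\pi/2$ and $\kappa'^2\K\to0$. Hence $\K(1-\rho)\to1$ and $\K V\to\pi/e$.
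\end{IEEEproof}

\subsection{Example}

At high power, a correlation $\rho$ leaves each classical encoder a fraction $1-\rho$ of its power for information. With entanglement, the effective fraction is exactly $V(\rho)$. For $\kappa^2=1/2$ we get $\rho=0.384$, and $V=0.707$ against $1-\rho=0.616$. In this case the lower bound in (\ref{eq:gb}) exceeds the classical sum-rate for all $P\ge1.7$. The inputs in Appendix~D have zero mean, so that \emph{the asymptotically optimal scheme uses neither time-sharing nor a signal dedicated to energy}.

\section{Conclusions}

For input-revealing channels with antipodal inputs and energy (\ref{eq:b}), and for the two-antenna Gaussian channel at high power, we have found the largest sum-rate that is compatible with a given degree of coherent combining when the encoders share entanglement. Except at the endpoints, it is strictly larger than what classical coordination allows. Our bounds do not meet in general when the decoder cannot separate the inputs. In particular, the exact trade-offs for the binary adder channel and for the single-antenna Gaussian channel of \cite{FS} are left open.

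\section*{Appendix A: Achievability for Theorem \ref{thm:dm}}

We use the quantum soft covering lemma \cite{cheng} in the following form. Let $\{p(x),\xi_x\}$ be a finite ensemble of finite-dimensional states, with average $\sigma$ and Holevo information $\chi$. Draw $L=\lceil e^{n(\chi+\delta)}\rceil$ sequences with i.i.d.\ letters from $p$, where $\delta>0$. Then the average $\bar\xi$ of the corresponding product states satisfies $\Ex\|\bar\xi-\sigma^{\otimes n}\|_1\to0$.

Fix an admissible strategy, in Schmidt form as in Lemma~\ref{lem:spec}. By time-sharing with the cheapest letters for a small fraction of the time, and by closure, we may assume $\Ex[c_k(X_k)]<P_k$. The encoders share $\psi^{\otimes n}$.

\emph{Encoding.} Let $p$ be the law of $X_1$, and let $\xi_x=\sqrt\sigma\Lambda_1(x)\sqrt\sigma/p(x)$ for $p(x)>0$. The outcome $x$ leaves $A_2$ in the state $\xi_x^T$, so this ensemble has $\chi=I(X_1;A_2)$. Draw codewords $x^n(m,l)$, $l\in[1:L]$, with i.i.d.\ letters from $p$. Let $\xi_{m,l}$ be the corresponding product states and $\bar\xi_m=L^{-1}\sum_l\xi_{m,l}$. To send $m$, encoder 1 measures
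\[
\big\{L^{-1}\bar\xi_m^{-1/2}\,\xi_{m,l}\,\bar\xi_m^{-1/2}\big\}_{l},
\]
with the projector on the kernel of $\bar\xi_m$ added to the first element, and transmits $x^n(m,l)$. Encoder 2 does the same with an independent codebook.

\emph{Input statistics.} Suppose that the shared state were $(\bar\xi_m^{1/2}\otimes I)\sum_i|i,i\rangle$. Then $l$ would be uniform, and $A_2^n$ would be left in the state $\xi_{m,l}^T$. Call this the ideal process. By the Powers--St{\o}rmer inequality \cite{powers}, the squared distance between that vector and $\psi^{\otimes n}$ is
\[
\|\bar\xi_m^{1/2}-(\sigma^{\otimes n})^{1/2}\|_2^2\le\|\bar\xi_m-\sigma^{\otimes n}\|_1 .
\]
So the joint state of the first codebook, $M_1$, $l$ and $A_2^n$ is within trace distance $o(1)$ of the ideal one.

In the ideal process, averaged over the codebook, $(X_1^n,A_2^n)$ has the state produced by measuring $\Lambda_1^{\otimes n}$. Replacing encoder 1 by that measurement therefore changes the law of $(X_1^n,X_2^n)$ by $o(1)$ in total variation. By symmetry, we can then replace encoder 2 by $\Lambda_2^{\otimes n}$. Thus the law of $(X_1^n,X_2^n,Y^n)$ is within $o(1)$ of the i.i.d.\ law of the strategy.

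By the law of large numbers, the three sequences are jointly typical, the costs are met, and the energy is at least $\Ex[b(Y)]-\epsilon_n$, with probability $1-o(1)$ for some $\epsilon_n\to0$. A codeword that violates its cost constraint is replaced by the cheapest sequence.

\emph{Decoding.} The decoder looks for a unique codeword of encoder 1 that is jointly typical with $Y^n$. In the ideal process, the unselected codewords are independent of $Y^n$. By the packing lemma \cite[Ch.~3]{elgamal}, the error probability vanishes if $R_1+\chi+\delta<I(X_1;Y)$ and the typicality parameter is small enough. If $R_1=0$, nothing needs to be decoded. The same applies to encoder 2. Some fixed pair of codebooks makes the sum of all the failure probabilities vanish, and letting $\delta\to0$ proves (\ref{eq:inner}).

\section*{Appendix B: Proof of Lemma \ref{lem:ent}}

Let $\alpha=(1+s)/2$, $\bar\alpha=1-\alpha$, and $\langle C,T\rangle=\tr(C^\dagger T)$. For positive definite matrices $U,U'$, the map $\mathcal M(T)=\alpha UT+\bar\alpha TU'$ is positive definite. Put $J_\alpha(C;U,U')=\langle C,\mathcal M^{-1}C\rangle$. The Cauchy--Schwarz inequality gives
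\begin{equation}\label{eq:cs}
|\langle C,T\rangle|^2\le J_\alpha(C;U,U')\,\langle T,\mathcal MT\rangle .
\end{equation}
We have $\int_0^1d\alpha/(\alpha a+\bar\alpha a')=(\ln a-\ln a')/(a-a')$. Taking matrix elements between eigenvectors of $U$ and $U'$ therefore gives
\begin{align}
\tr\big[(U-U')(\ln U-\ln U')\big]&=\int_0^1J_\alpha(U-U';U,U')\,d\alpha,\label{eq:id1}\\
\tr\big[\partial_yU\,\partial_y\ln U\big]&=\int_0^1J_\alpha(\partial_yU;U,U)\,d\alpha,\label{eq:id2}
\end{align}
where (\ref{eq:id2}) is the infinitesimal form of (\ref{eq:id1}) for a smooth family $U(y)$. The matrix $W$ satisfies
\begin{equation}\label{eq:W}
\alpha\sigma W+\bar\alpha W\sigma=\Gamma,\qquad\langle\Gamma,W\rangle=g(s).
\end{equation}
Since $g$ is even, the integrals over $\alpha\in(0,1)$ below equal integrals over $s\in(0,1)$.

\emph{Part (a).} Here $\omega_{\pm1}=(\sigma\pm\Gamma)/2$. Let $f(u)$ be the value of $H(X|A)$ when $\Gamma$ is replaced by $u\Gamma$. Then $f$ is continuous on $[0,1]$, and $f(0)=\ln2$. For $0<u<1$, the matrices $U=\sigma+u\Gamma$ and $U'=\sigma-u\Gamma$ are positive definite. By (\ref{eq:id1}),
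\begin{equation}\label{eq:flow}
-f'(u)=\tfrac12\tr\big[\Gamma(\ln U-\ln U')\big]=u\int_0^1J_\alpha(\Gamma;U,U')\,d\alpha .
\end{equation}

To prove the inequality, replace $\sigma$ by $\frac12(\sigma\oplus\sigma)$ and $\Gamma$ by $\frac12(\Gamma\oplus-\Gamma)$. This preserves $f$ and $g$, and turns $W$ into $W\oplus-W$. Every trace of odd total degree in $\Gamma,W,W^\dagger$ now vanishes. Take $T=W-usg\,I$. By (\ref{eq:W}),
\[
\langle\Gamma,T\rangle=g,\qquad
\langle T,\mathcal MT\rangle=g-2(usg)\,u(\alpha-\bar\alpha)g+(usg)^2=g\,(1-u^2s^2g).
\]
Thus (\ref{eq:cs}) gives
\begin{equation}\label{eq:J}
J_\alpha(\Gamma;U,U')\ge\frac{g}{1-u^2s^2g},
\end{equation}
the case $g=0$ being trivial. Insert this in (\ref{eq:flow}) and integrate over $u\in(0,1)$. Since $\int_0^1ug\,du/(1-u^2s^2g)=-\ln(1-s^2g)/(2s^2)$, the inequality follows.

For the equality case, we work with the original $\sigma$ and $\Gamma$. If $W^2$ is scalar, then (\ref{eq:W}) gives $g=\tr(\sigma W^2)$, so $W^2=gI$. Using (\ref{eq:W}) again,
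\[
\alpha\Gamma W-\bar\alpha W\Gamma=\alpha^2\sigma W^2-\bar\alpha^2W^2\sigma=sg\,\sigma .
\]
Therefore
\[
\mathcal M(W-usg\,I)=\Gamma+usg\,\sigma-usg\,(\sigma+us\Gamma)=(1-u^2s^2g)\,\Gamma .
\]
Together with $\tr\Gamma=0$, this gives equality in (\ref{eq:J}) for all $u$ and $s$.

\emph{Part (b).} Let $\varphi_t$ be the $\mathcal N(0,t)$ density, and let $U(y)=\sum_x\varphi_t(y-x)\,\omega_x$. The conditional differential entropy of $X+\mathcal N(0,t)$ given $A$ is
\[
f(t)=-\int\tr(U\ln U)\,dy-H(A)\le\tfrac12\ln\big(2\pi e(P+t)\big).
\]
Since $U(y)\ge\min_x\varphi_t(y-x)\,\sigma$, we have $\|\ln U(y)\|=O(1+y^2)$, locally uniformly in $t>0$. The derivatives of $U$ have Gaussian tails. We may thus differentiate under the integral and integrate by parts. With $\partial_tU=\frac12\partial_y^2U$ and (\ref{eq:id2}), this gives
\[
f'(t)=\frac12\int_0^1\!\!\int J_\alpha(\partial_yU;U,U)\,dy\,d\alpha .
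\]

Take $T(y)=yI-W$. Using $\int U\,dy=\sigma$, $\int yU\,dy=\Gamma$ and (\ref{eq:W}), we find
\[
\int\langle\partial_yU,T\rangle\,dy=-1,\qquad\int\langle T,\mathcal MT\rangle\,dy=\Ex[X^2]+t-g(s).
\]
The second integral is nonnegative for every $t>0$, so $g\le P$. By (\ref{eq:cs}) and the Cauchy--Schwarz inequality in $y$, we get $\int J_\alpha\,dy\ge1/(P+t-g(s))$. Integrating $f'$ from $N$ to $t$ yields
\[
f(N)\le\tfrac12\ln\big(2\pi e(P+t)\big)-\frac12\int_0^1\ln\frac{P+t-g(s)}{P+N-g(s)}\,ds .
\]
Let $t\to\infty$, and use $I(X;X+Z|A)=f(N)-\frac12\ln(2\pi eN)$.

\section*{Appendix C: Proof of Lemma \ref{lem:opt}}

\emph{Step 1: Candidate optimizers.} Put $s=\tanh\tau$. From $\cosh(\tau-\theta)\cosh(\tau+\theta)=\cosh^2\tau+\sinh^2\theta$ we obtain
\begin{equation}\label{eq:ker}
\frac{\sech^2\theta}{1-s^2\tanh^2\theta}=\frac{\cosh^2\tau}{\cosh^2\tau+\sinh^2\theta}
=\frac{\cosh\tau}{2\cosh\theta}\big[\sech(\tau-\theta)+\sech(\tau+\theta)\big].
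\end{equation}
Let $\Delta=\pi\K'/\K$. Let $\mathcal L$ be either $\mathcal L_0=\Delta\mathbb Z$ or $\mathcal L_1=\Delta(\mathbb Z+\frac12)$, and define
\[
D(\tau)=\sum_{\theta\in\mathcal L}\sech(\tau-\theta).
\]
This function is positive, even and $\Delta$-periodic. Define a spectrum $v^*$ on $\mathcal L$ by
\[
v^*_\theta=c\sech\theta\quad\text{for }\FB,\qquad\qquad v^*_\theta=c\,\frac{\cosh\theta}{\sinh^2\theta},\ \ \mathcal L=\mathcal L_1,\quad\text{for }\FG,
\]
where $c$ makes the mass equal to one.

For any spectrum of mass one, (\ref{eq:ker}) gives
\[
1-s^2g_v=\sum_j\frac{v_j\cosh^2\theta_j}{\cosh^2\tau+\sinh^2\theta_j},\qquad
1-g_v=\sum_j\frac{v_j\sinh^2\theta_j}{\cosh^2\tau+\sinh^2\theta_j}.
\]
In both cases, the argument of the logarithm in $F(v^*)$ is therefore
\[
c\sum_{\theta\in\mathcal L}\frac{\cosh\theta}{\cosh^2\tau+\sinh^2\theta}=\frac{c\,D(\tau)}{\cosh\tau}.
\]

\emph{Step 2: Optimality.} Bound the logarithm in $F(v)$ by its tangent at this value. Since $ds=\sech^2\tau\,d\tau$, we get
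\begin{equation}\label{eq:tan}
F(v)\le F(v^*)-\frac{\Phi(v)-\Phi(v^*)}{2c},\qquad
\Phi(v)=\int_0^\infty\frac{g_v(\tanh\tau)}{D(\tau)\cosh\tau}\,d\tau .
\end{equation}
By (\ref{eq:ker}),
\[
\Phi(v)=\frac12\sum_jv_j\sech\theta_j\int_{\mathbb R}\frac{\sech(\tau-\theta_j)}{D(\tau)}\,d\tau .
\]
Fix $\theta_0\in\mathcal L$, and split the last integral into periods. The inequality $x\ge1+\ln x$ and the periodicity of $D$ give, for every real $\theta$,
\[
\int_{\mathbb R}\frac{\sech(\tau-\theta)}{D(\tau)}\,d\tau=\int_0^\Delta\frac{D(\tau-\theta+\theta_0)}{D(\tau)}\,d\tau\ge\Delta ,
\]
with equality when $\theta\in\mathcal L$. Hence $\Phi(v)\ge\Delta\,r(v)/2$, with equality for $v^*$. It follows that
\begin{equation}\label{eq:sup2}
F(v)\le F(v^*)-\beta\,\big(r(v)-r(v^*)\big),\qquad\beta=\frac{\Delta}{4c}.
\end{equation}

Equality in (\ref{eq:tan}) requires $g_v=g_{v^*}$ on $(0,1)$. For a finite spectrum $g_v$ is rational, whereas the continuation of $g_{v^*}$ has a pole at $\coth\theta$ for each nonzero $\theta\in\mathcal L$. So (\ref{eq:sup2}) is strict for finite spectra.

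Along the renormalized finite truncations of $v^*$, both $r$ and $F$ converge to their values at $v^*$ by dominated convergence. For $\FG$, the domination follows from $1-g_v\ge v_j\tanh^2\theta_j\,(1-s^2)$ for any fixed $j$.

\emph{Step 3: Evaluation of $r(v^*)$ and $\beta$.} The Jacobi elliptic functions of modulus $\kappa$ have the Fourier series \cite[Sec.~22.11]{dlmf}
\[
\operatorname{dn}u=\frac{\pi}{2\K}\sum_{\theta\in\mathcal L_0}\frac{\cos(\theta u/\K')}{\cosh\theta},\quad
\operatorname{cn}u=\frac{\pi}{2\kappa\K}\sum_{\theta\in\mathcal L_1}\frac{\cos(\theta u/\K')}{\cosh\theta},\quad
\operatorname{sn}u=\frac{\pi}{2\kappa\K}\sum_{\theta\in\mathcal L_1}\frac{\sin(\theta u/\K')}{\sinh\theta}.
\]
Setting $u=0$ in the first two series gives $c$ for $\FB$. For $\FG$, expand $\cosh\theta/\sinh^2\theta=2\sum_{m\ge0}(2m+1)e^{-(2m+1)|\theta|}$ and sum over $\theta$ first. This gives $1/c=(2/\Delta)\sum_{\mathcal L_1}\theta/\sinh\theta$, which is evaluated by $\operatorname{sn}'(0)=1$.

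In the three cases, $r(v^*)/c$ equals $\sum_{\mathcal L_1}\sech^2\theta$, $\sum_{\mathcal L_0}\sech^2\theta$ and $\sum_{\mathcal L_1}\csch^2\theta$. Parseval's identity evaluates these sums, because $\operatorname{dn}^2=1-\kappa^2\operatorname{sn}^2=\kappa'^2+\kappa^2\operatorname{cn}^2$ has mean $\E/\K$ over a period. With a dot denoting $d/d\kappa$, the results are
\[
\renewcommand{\arraystretch}{1.4}
\begin{array}{c|cccc}
 & 1/c & r=r(v^*) & \beta & \dot r\\ \hline
\FB,\ \mathcal L_1 & 2\kappa\K/\pi & 2(\E-\kappa'^2\K)/(\pi\kappa) & \kappa\K'/2 & 2(\K-\E)/(\pi\kappa^2)\\
\FB,\ \mathcal L_0 & 2\K/\pi & 2\E/\pi & \K'/2 & -2(\K-\E)/(\pi\kappa)\\
\FG,\ \mathcal L_1 & 4\kappa\K^2/\pi^2 & (\K-\E)/(\kappa\K) & \kappa\K\K'/\pi & \E\dot\K/(\kappa\K^2)
\end{array}
\]
The last column uses the first two of the standard identities \cite[Secs.~19.4, 19.7]{dlmf}
\begin{equation}\label{eq:der}
\dot\K=\frac{\E-\kappa'^2\K}{\kappa\kappa'^2},\qquad\dot\E=\frac{\E-\K}{\kappa},\qquad
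\K'\dot\K-\K\dot\K'=\frac{\pi}{2\kappa\kappa'^2},
\end{equation}
the third being Legendre's relation. As $\kappa$ runs from $0$ to $1$, $r$ thus moves monotonically from $0$ to $2/\pi$, from $1$ to $2/\pi$, and from $0$ to $1$, respectively.

\emph{Step 4: Evaluation of $F(v^*)$.} Apply (\ref{eq:sup2}) in both directions to the optimizers for two nearby moduli. This shows that $F(v^*)$ is differentiable in $\kappa$, with derivative $-\beta\dot r$. On the other hand, $\frac12\ln V=\eta-\K'\E/\pi+\frac12\ln(\pi/(\kappa\K))$, and (\ref{eq:der}) gives
\[
\dot\eta=-\frac{\K'(\K-\E)}{\pi\kappa},\qquad\frac{d}{d\kappa}\,\frac12\ln V=-\frac{\K'\E\dot\K}{\pi\K}.
\]
In each row of the table, $F^*$ therefore has the same derivative $-\beta\dot r$.

It remains to compare the limits as $\kappa\to0$. Since $\K'=\ln(4/\kappa)+o(1)$ and $\K,\E=\pi/2+O(\kappa^2)$, we have $\eta\to\frac12\ln2$ and $V\to1$. So $F^*$ tends to $\ln2$, $0$ and $0$ in the three rows.

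In the first and third rows, (\ref{eq:sup2}) for the zero spectrum gives $F(v^*)\le F(0)\le F(v^*)+\beta r$. Here $\beta r\to0$, $\FB(0)=\ln2$ and $\FG(0)=0$. In the second row, $g_{v^*}\ge c\to1$, so $\FB(v^*)\to0$ by (\ref{eq:class}). The limits agree, and hence $F(v^*)=F^*$.

\section*{Appendix D: Achievability for Theorem \ref{thm:g}}

Let $v$ be a finite spectrum of mass one on nonzero points $\theta_1,\dots,\theta_J$. We first use oscillators, and then pass to finite dimension. Encoder $k$ holds $J$ oscillators with positions $q_{kj}$. The wave function is the square root of the Gaussian density under which the pairs $(q_{1j},q_{2j})$ are independent, with zero means, unit variances and correlation $\sech\theta_j$. Encoder $k$ measures $X_k=\sum_j\sqrt{Pv_j}\,q_{kj}$. Then $X_k\sim\mathcal N(0,P)$ and $\Ex[X_1X_2]=Pr(v)$.

Consider a Gaussian state with position covariance $\Sigma_q$, momentum covariance $\Sigma_p$ and no cross-covariance, with $\hbar=1$. If $\nu_j^2$ are the eigenvalues of $4\Sigma_q\Sigma_p$, its entropy is \cite{weedbrook}
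\[
\sum_j\Big[\frac{\nu_j+1}2\ln\frac{\nu_j+1}2-\frac{\nu_j-1}2\ln\frac{\nu_j-1}2\Big]
=\frac12\int_0^1\ln\frac{\det(4\Sigma_q\Sigma_p-s^2I)}{(1-s^2)^J}\,ds .
\]
The state of $A_2$ has $\Sigma_q=I$ and $4\Sigma_p=C=\diag(\coth^2\theta_j)$. Given $X_1$, it is Gaussian with the same $\Sigma_p$ and with $\Sigma_q=I-zz^T$, where $z_j=\sqrt{v_j}\sech\theta_j$. The matrix determinant lemma gives
\[
I(X_1;A_2)=-\frac12\int_0^1\ln\big(1-z^TC(C-s^2I)^{-1}z\big)\,ds=-\FG(v).
\]
By symmetry, $I(X_k;Y_k)-I(X_k;A_{\bar k})=\frac12\ln(1+2P)+\FG(v)$ for $k=1,2$.

Now round each $X_k$ toward zero on a fine finite grid. This makes the power constraint strict and does not increase $I(X_k;A_{\bar k})$. Let the decoder quantize $Y_k$ finely. The losses in $I(X_k;Y_k)$ and in $\Ex[Y^2]$ can be made arbitrarily small \cite[Sec.~3.4]{elgamal}.

Next, truncate and renormalize the Schmidt decomposition of the state. The states of $X_kA_{\bar k}$ and the law of $(X_1,X_2)$ converge in trace norm as the truncation level grows. Since $X_k$ now has a fixed finite alphabet, $I(X_k;A_{\bar k})$ converges by the Alicki--Fannes inequality \cite{wilde}, which does not involve the dimension of $A_{\bar k}$.

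Appendix~A applies to the resulting finite strategy, with the decoder using the quantized outputs. The energy is computed from the unquantized output, for which the law of large numbers still holds. Letting $v$ run along the sequence of Lemma~\ref{lem:opt} gives the lower bound in (\ref{eq:gb}).

\end{document}
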